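# Le Cam equivalence of sample extremes, white noise and long memory under a smooth von Mises condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every sequence $k\to\infty$ with $k/n\to0$, the $k+1$ largest of $n$ i.i.d. observations, taken up to location and scale, are shown to be asymptotically equivalent in Le Cam's sense to a Gaussian white noise model. Its drift is a transformed local extreme value index. The result is uniform over classes in which the local index stays away from $-1/2$ and the drift, on a logarithmic scale, is bounded and Lipschitz with uniformly square integrable derivative. No condition ties $k$ to the size of the bias. The same holds for Pareto-type extremes taken up to scale, and there square integrability cannot be dropped. Both experiments are also equivalent to observing, up to scale, the first $k$ periodogram ordinates of a stationary Gaussian series with memory parameter $d$, on the range that corresponds to $|d|<1/2$. The correspondence is $2d=\log\alpha$ for the tail index and $2d=\log(1+\gamma)$ for an extreme value index $\gamma>-1/2$. An application gives the exact asymptotic minimax power of invariant tests for infinite variance under a given bound on the bias.

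**MSC 2020 subject classifications:** Primary 62G32, 62B15; secondary 62M15.

**Keywords and phrases:** Tail index, extreme value index, asymptotic equivalence, long memory, periodogram, Kalman filter.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$. The tail $\bar F=1-F$ is of Pareto type, with tail index $\alpha>0$, if

$$\bar F(x)=x^{-\alpha}L(x)\tag{1}$$

for a slowly varying $L$. Its extreme value (EV) index is then $\gamma=1/\alpha$, while the Gumbel and Weibull domains of attraction have $\gamma=0$ and $\gamma<0$. A stationary time series has memory parameter $d$ if its spectral density satisfies

$$f(\lambda)=\lambda^{-2d}L(1/\lambda),\qquad\lambda\downarrow0.\tag{2}$$

Jia, Taufer and Dickson [18] estimate $\alpha$ by a semi-parametric regression in which a smooth term absorbs $L$. In their Remark 2.2 they note the analogy with the log-periodogram regression of Geweke and Porter-Hudak [10] for $d$, and they end by suggesting a test for finite variance.

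The analogy raises two questions that go beyond any one estimator. Can inference on a tail be turned into a Gaussian regression without loss of information? Is it then the same problem as inference on long memory? This paper answers both positively for invariant procedures based on the upper order statistics and on the low-frequency periodogram. The assumptions are a smoothness condition of von Mises type, $\gamma\ne-1/2$ and, for the time series, Gaussianity and $|d|<1/2$. The answers take the form of Le Cam equivalences, so they apply to all decision problems with bounded loss at once.

It is known that the two problems have matching optimal rates. Compare Hall and Welsh [15] and Drees [5] with Giraitis et al. [11] and Soulier [23], who carried the arguments for tails over to spectra.

The closest earlier result is due to Drees [6]. He proved that local experiments centred at a Pareto law converge weakly to a white noise model, and deduced minimax bounds. Recent work such as Zhou [25] still relies on this local approach. Falk and Marohn [8] approximate the upper order statistics in total variation by generalized Pareto ones, which requires $k$ to be so small that the bias cannot be detected. Beirlant et al. [1] and Feuerverger and Hall [9] use an exponential regression for log-spacings as an approximate model. The equivalence proved here needs no localization, permits any intermediate $k$, and covers all three domains of attraction.

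Global equivalence with white noise was established for regression by Brown and Low [2] and Grama and Nussbaum [13], for densities by Nussbaum [20], and for spectral densities by Golubev et al. [12]. These results assume bounded functions on a compact interval, with densities bounded away from zero, and so exclude (1) and (2).

Section 2 defines the experiments and gives the equivalence for extremes. Section 3 makes the connection with long memory. Section 4 contains applications, Section 5 concludes, and Section 6 contains the proofs.

## 2. A Gaussian regression for extremes

### 2.1. The experiments

Write $\|P-P^*\|=\sup_A|P(A)-P^*(A)|$. Consider two experiments with a common parameter. Their Le Cam distance $\Delta$ is the infimum of the $\epsilon$ for which each can be mapped to the other by a Markov kernel, free of the parameter, with total variation error at most $\epsilon$ at every parameter value. For losses in $[0,1]$, a risk function attainable in one is then attainable in the other to within $\epsilon$.

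Fix a compact interval $I$, constants $y_0,M\ge1$ and a function $\omega(y)\downarrow0$. Let $\Psi$ be the set of absolutely continuous $\psi:[y_0,\infty)\to I$ such that

$$|\psi'|\le M,\qquad\int_y^\infty\psi'(u)^2\,du\le\omega(y),\quad y\ge y_0.\tag{3}$$

Throughout, $k=k(n)$ is *intermediate*: $k\to\infty$ and $k/n\to0$. Put $Q(y)=F^{-1}(1-e^{-y})$.

**The white noise experiment $\mathcal W_n$.** With $W$ a standard Brownian motion, one observes

$$dY(t)=\psi(\log(n/t))\,dt+dW(t),\qquad0<t\le k.\tag{4}$$

**The tail index experiment $\mathcal T_n$.** Suppose that $Q(y_0)>0$ and

$$(\log Q)'(y)=e^{-\psi(y)},\qquad y\ge y_0.\tag{5}$$

Thus $e^{\psi(y)}$ is the local tail index $xF'(x)/\bar F(x)$ at $x=Q(y)$. If $\psi(\infty)$ exists, (1) holds with $\log\alpha=\psi(\infty)$. One observes the $k+1$ largest values up to scale, that is,

$$Z_j=j\log(X_{n-j+1:n}/X_{n-j:n}),\qquad j=1,\dots,k.$$

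The Hill and moment estimators are functions of these data.

**The extreme value experiment $\mathcal E_n$.** Define an increasing bijection of $\mathbb R$ by

$$g(v)=\begin{cases}e^v-1,&v\ge-\log2,\\-e^{-v}/4,&v<-\log2.\end{cases}\tag{6}$$

Suppose that $Q'=e^\eta$, with $\eta$ absolutely continuous and

$$\eta'(y)=g(\psi(y))-\psi'(y),\qquad y\ge y_0.\tag{7}$$

Here $\eta'(y)$ is the von Mises function $(\bar F/F')'$ at $Q(y)$. The function $g(\psi)$ is a smoothed version of it, which we call the local EV index. If $\psi(\infty)$ exists, then $\gamma=g(\psi(\infty))$. Section 4.1 shows how to obtain $\psi$ from $F$.

One observes the $k+1$ largest values up to location and scale. Equivalently, one observes, up to a common positive factor,

$$Z_j=j(X_{n-j+1:n}-X_{n-j:n}),\qquad j=1,\dots,k.$$

The Pickands and generalized Pareto likelihood estimators are functions of these data.

In both experiments $F$ is arbitrary below $Q(y_0)$. Everything that $\psi$ leaves unspecified is counted as part of the parameter, so all results are uniform in it.

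### 2.2. Asymptotic equivalence

**Theorem 2.1.** *Let $\psi$ range over $\Psi$ and let $k$ be any intermediate sequence. Then:*

*(a) $\Delta(\mathcal T_n,\mathcal W_n)\to0$.*

*(b) If $-\log2\notin I$, so that the local EV index stays away from $-1/2$, then $\Delta(\mathcal E_n,\mathcal W_n)\to0$.*

Inference on $\alpha$ or $\gamma$ is therefore inference on the boundary value of a regression function observed in homoscedastic Gaussian noise. Threshold selection becomes bandwidth selection. The theorem remains valid when the bias at level $k$ is much larger than $k^{-1/2}$, which is the range in which bias reduction operates.

**Remark 2.2.** The link (6) solves $g'=\max(1+g,-g)$. For constant $\psi$, the estimator $g(Y(k)/k)$ thus has asymptotic variance $\max\{(1+\gamma)^2,\gamma^2\}/k$, in agreement with Smith [22] and Falk [7].

Stabilizing the variance is not enough to prove (b), because the spacings are dependent. A fluctuation in one spacing displaces all larger observations and changes their scale. We remove this feedback by a Kalman filter. The filter depends on the unknown $\psi$, but the relations (6) and (7) make this dependence cancel to first order.

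The next result shows that the von Mises condition alone does not suffice, and that (3) has the right order on the power scale.

**Theorem 2.3.** *Let $I$ have non-empty interior and let $p>0$. Replace $\Psi$ by the set of absolutely continuous $\psi:[y_0,\infty)\to I$ that converge at infinity and satisfy $|\psi'(y)|\le y^{-p}$. Then $\Delta(\mathcal T_n,\mathcal W_n)\to0$ for every intermediate sequence if and only if $p>1/2$.*

## 3. Tail index and long memory

**The spectral experiment $\mathcal S_n$.** Let $X_0,\dots,X_{2n-1}$ be a stationary Gaussian series with covariances $\int_{-\pi}^\pi e^{ir\lambda}f(\lambda)\,d\lambda$. Suppose that $f(\pi e^{-y})=e^{\eta(y)}$, with $\eta$ absolutely continuous and

$$\eta'(y)=\psi(y)-\psi'(y),\qquad y\ge y_0.\tag{8}$$

Equivalently, $\psi(y)=\lambda^{-1}\int_0^\lambda\log\{f(u)/f(\lambda)\}\,du$ at $\lambda=\pi e^{-y}$. If $\psi(\infty)$ exists, (2) holds with $2d=\psi(\infty)$.

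Put $\lambda_*=\pi e^{-y_0}$. On $[\lambda_*,\pi]$ we require only that the integrals of $f/f(\lambda_*)$ and $f(\lambda_*)/f$ be at most $M$. One observes, up to a common positive factor, the periodogram ordinates

$$Z_j=\frac1{4\pi n}\Big|\sum_rX_re^{ir\lambda_j}\Big|^2,\qquad\lambda_j=\pi j/n,\quad j=1,\dots,k.$$

The log-periodogram and local Whittle estimators are functions of these data.

**Theorem 3.1.** *Let $\psi$ range over $\Psi$, with $I\subset(-1,1)$, and let $k$ be any intermediate sequence. Then $\Delta(\mathcal T_n,\mathcal S_n)\to0$. If also $-\log2\notin I$, then $\Delta(\mathcal E_n,\mathcal S_n)\to0$.*

When $\psi(\infty)$ exists, the parameters correspond as follows.

| Experiment | Value of $\psi(\infty)$ | Meaning of $\psi(\infty)=0$ |
|---|---|---|
| $\mathcal S_n$ | $2d$ | $d=0$ |
| $\mathcal T_n$ | $\log\alpha$ | Zipf's law |
| $\mathcal E_n$, $\gamma>-1/2$ | $\log(1+\gamma)$ | Gumbel domain |
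| $\mathcal E_n$, $\gamma<-1/2$ | $-\log(-4\gamma)$ | does not occur |

Between $\mathcal E_n$ and $\mathcal S_n$, heavy tails correspond to long memory and the Weibull domain corresponds to anti-persistence. A known constant can be subtracted from the drift in (4). After such a shift, any interval $I$ of length less than 2 can be matched with stationary series.

## 4. Examples of application

### 4.1. Standard distributions

**Proposition 4.1.** *Suppose that on $[y_0,\infty)$ the von Mises function $\xi=Q''/Q'$ is continuous, takes values in a compact interval not containing $-1/2$, and tends to $\gamma$. Suppose also that $\xi-\gamma=\xi_1+\xi_2$, with $\xi_1$ square integrable and $\xi_2$ of bounded variation. Then (7) has a solution $\psi\in\Psi$ for suitable $I,M,\omega$ with $-\log2\notin I$. If $\xi_2=0$, one can take $\omega(y)=\int_y^\infty\xi_1^2$.*

For the Student, Fréchet and Burr laws, $\xi-\gamma$ decays exponentially. For the normal, log-normal, gamma and log-gamma laws, $\xi$ is ultimately monotone. All of these are covered, including those whose bias decays only logarithmically.

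### 4.2. Finite variance and log-normal tails

Let $A(y)\downarrow0$ be a positive function satisfying the two bounds in (3). Let $v_0$ be an interior point of $I$ and let $0<\delta_n\to0$. Among the $\psi\in\Psi$ with $|\psi(y)-\psi(\infty)|\le A(y)$, consider testing

$$\psi(\infty)\le v_0\qquad\text{against}\qquad\psi(\infty)\ge v_0+\delta_n.$$

Write $\Phi$ for the standard normal distribution function.

**Corollary 4.2.** *Consider $\mathcal T_n$, or $\mathcal E_n$ with $-\log2\notin I$, or $\mathcal S_n$ with $I\subset(-1,1)$. The largest minimum power of a test of level $p_0\in(0,1)$ is $\Phi(\rho_n+\Phi^{-1}(p_0))+o(1)$, where*

$$\rho_n^2=\int_0^k\{\delta_n-2A(\log(n/t))\}_+^2\,dt.\tag{9}$$

In $\mathcal E_n$, the choice $v_0=\log(3/2)$ gives the null hypothesis $\gamma\le1/2$. It contains every law of the class with finite variance, and every alternative has infinite variance. If $A(y)=ae^{-\beta y}$ and $k\ge n(\delta_n/2a)^{1/\beta}$, then

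$$\rho_n^2=\frac{2\beta^2\,n\,\delta_n^{2+1/\beta}}{(\beta+1)(2\beta+1)(2a)^{1/\beta}}.$$

The choice $v_0=0$ tests $\gamma\le0$ against a Pareto-type tail, as in the debate on city sizes discussed in [18]. A log-normal law has $\psi(y)\sim\sigma/\sqrt{2y}$, so a natural bound is $A(y)=a/\sqrt y$. If $k/\log n\to\infty$, there is a sharp threshold over this class. We have $\rho_n\to0$ when $\delta_n\sqrt{\log n}\le2a$, and $\rho_n\to\infty$ when $\liminf\delta_n\sqrt{\log n}>2a$.

## 5. Conclusions

Under (3), and on the stated ranges of the indices, invariant inference from upper order statistics is asymptotically a Gaussian regression problem. The low-frequency periodogram leads to the same problem. Procedures and lower bounds for bounded losses therefore pass between the two fields with their exact constants.

The results have limits. They give no rate for $\Delta$, and the case $\gamma=-1/2$ remains open. Sharpness of (3) is proved only for $\mathcal T_n$. The characteristic function estimator of [18] uses the whole sample and is not scale invariant, so it is not itself a procedure in these experiments.

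## 6. Proofs

Write $H^2(p,q)=1-\int\sqrt{pq}$ for the squared Hellinger distance and $\|\cdot\|_p$ for the $L^p$ norm. The symbol $O_2(a)$ denotes a random variable whose $L^2$ norm is $O(a)$. Unless stated otherwise, constants in $O$ and $\lesssim$ depend only on $I,M,y_0$. We often use

$$H^2\big(N(\mu,\sigma^2),N(\mu',\sigma'^2)\big)\lesssim(\mu-\mu')^2/\sigma^2+(\sigma'^2/\sigma^2-1)^2.$$

### 6.1. Preliminary lemmas

The first lemma is a qualitative form of an inequality of Kabanov et al. [19]. The second quantifies the cube root transformation of Wilson and Hilferty [24].

**Lemma 6.1.** *Let $P,P^*$ be two laws of a finite sequence of random vectors. Let $H_i$ be the Hellinger distance between the two conditional laws of the $i$-th term given the preceding ones. For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$, such that $P(\sum H_i^2>\delta)\le\delta$ implies $\|P-P^*\|\le\epsilon$.*

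*Proof.* Let $p_i,p_i^*$ be the conditional densities and $L=\prod p_i^*/p_i$. Let $N$ be the product of $(p_i^*/p_i)^{1/2}/(1-H_i^2)$ over the $i$ with $H_1^2+\dots+H_i^2\le\delta$. This set of indices is predictable, and over it $\prod(1-H_i^2)\ge1-\delta$. Under $P$, therefore, $\mathbb EN=1$ and $\mathbb EN^2\le(1-\delta)^{-2}$. With probability at least $1-\delta$ we have $\sqrt L\ge(1-\delta)N$. Now use Chebyshev's inequality and $\|P-P^*\|=\mathbb E(1-L)_+$. □

**Lemma 6.2.** *Let $R^3$ be the mean of $\ell$ independent standard exponentials. Then $\mathbb ER=1-1/(9\ell)+O(\ell^{-2})$. For every real $\delta$, the squared Hellinger distance between $N(\delta,1/\ell)$ and the law of $3(e^{\delta/3}R-1)+1/(3\ell)$ is $O(\ell^{-2}+\delta^2+\ell\delta^4)$.*

*Proof.* We may assume that $\ell$ is large and $|\delta|\le1$. The mean follows from Stirling's formula.

The density of $R$ is proportional to $r^{3\ell-1}e^{-\ell r^3}$. Its ratio to the $N(1-1/(9\ell),1/(9\ell))$ density has logarithmic derivative

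$$\{(r-1)-3\ell(r-1)^3\}/r,$$

whose second moment at $r=R$ is $O(1/\ell)$. The Gaussian logarithmic Sobolev inequality [14] states that the Kullback–Leibler divergence from $N(\mu,\sigma^2)$ is at most $\sigma^2/2$ times this second moment. Hence $R$ may be replaced by the normal variable at cost $O(\ell^{-2})$ in $H^2$. The transformed variable is then normal, with mean $\delta+O(\delta^2+|\delta|/\ell)$ and variance $e^{2\delta/3}/\ell$. □

### 6.2. An intermediate Gaussian model

We treat three cases together. Until Section 6.5, case (E) is restricted to $I\subset(-\log2,\infty)$.

- (T), for $\mathcal T_n$: put $\eta=-\psi$ and $G=\kappa=0$.
- (E), for $\mathcal E_n$: put $G(v)=\kappa(v)=e^v-1$.
- (S), for $\mathcal S_n$ with $I\subset(-1,1)$: put $G(v)=v$ and $\kappa=0$.

In each case $\eta$ is Lipschitz, $B=\eta+\psi$ satisfies $B'=G(\psi)$, and $\kappa\ge-1/2+c$ on $I$ for some $c\in(0,1/2)$. By (3),

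$$|\psi(y')-\psi(y)|^2\le(y'-y)\,\omega(y),\qquad y'\ge y.\tag{10}$$

Fix a large integer $J$. Through Section 6.5, $o(1)$ denotes a quantity whose supremum over the parameter tends to zero when first $n\to\infty$ and then $J\to\infty$.

Choose integers $J=t_1<\dots<t_{m+1}=k$ with $\ell_b=t_{b+1}-t_b=\lceil t_b^{2/5}\rceil$, except that $\ell_m$ may be up to three times this value. Block $b$ consists of the indices $t_b<j\le t_{b+1}$. We call $(Z_1,\dots,Z_J)$ the *initial block*. Put

$$y_b=\log(n/t_b),\quad h_b=y_b-y_{b+1},\quad\psi_b=\psi(y_b),\quad\kappa_b=\kappa(\psi_b),$$

$$a_b=B(y_b)-B(y_{b+1})=h_bG(\psi_b)+O(h_b^2).$$

Then $h_b=(\ell_b/t_b)(1+O(h_b))\asymp t_b^{-3/5}$, and $\sum h_bt_b^{-s}=O(J^{-s})$ for each fixed $s>0$. In particular,

$$\sum_b\big(\ell_bh_b^2+\ell_b^{-2}+h_b/\ell_b\big)=o(1).\tag{11}$$

With independent $\varepsilon_b\sim N(0,1/\ell_b)$, let

$$V_b=x_{b+1}-\psi_b+\varepsilon_b,\qquad x_b=x_{b+1}+a_b+h_b\kappa_b\varepsilon_b,\qquad b=1,\dots,m.\tag{12}$$

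The experiment $\mathcal G_n$ is defined as follows. In case (T), all $x_b$ are zero and $V$ is observed. In cases (E) and (S), $V$ is observed up to a common additive constant, so it does not matter which $x_b$ is fixed or at what value.

**Lemma 6.3.** *For fixed $J$ there are statistics $\hat\psi\in I$ and $\hat x$ of $V$ such that $\hat\psi-\psi_1\to0$ and $\hat x-x_1\to0$ in probability, uniformly, as $n\to\infty$. In cases (E) and (S), adding a constant to $V$ leaves $\hat\psi$ unchanged and adds that constant to $\hat x$.*

*Proof.* For fixed $r$, (10) shows that the law of $(V_b-x_1)_{b\le r}$ approaches in total variation its law under the constant function $\psi_1$. It suffices to find estimators from the first $r$ blocks that are uniformly consistent as $r\to\infty$ when $\psi\equiv v$ is constant. One then lets $r$ grow slowly with $n$.

In case (T), take $\hat x=0$ and project the mean of the $-V_b$ onto $I$. In the other cases put $T=t_{r+1}$, so that

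$$V_b=x_{r+1}-v+G(v)\log(T/t_{b+1})+\kappa(v)\sum_{b<b'\le r}h_{b'}\varepsilon_{b'}+\varepsilon_b.$$

For $t_b\ge T/2$ the sum is $O_2(T^{-1/2})$. Least squares over these blocks, with weights $\ell_b$, therefore estimates the intercept and the slope with error $O_P(T^{-1/2})$. Since $G'\ge1/2$ on $I$, this gives estimators $\hat\psi\in I$ and $\hat x_{r+1}$ with errors of the same order.

For $b=r,\dots,1$ define

$$\hat x_b=\hat x_{b+1}+h_b\{G(\hat\psi)+\kappa(\hat\psi)(V_b+\hat\psi-\hat x_{b+1})\}.$$

Comparison with (12) gives

$$|\hat x_b-x_b|\le e^{(1/2-c)h_b}|\hat x_{b+1}-x_{b+1}|+O\big(h_b|\hat\psi-v|(1+|\varepsilon_b|)\big).$$

Hence $\hat x_1-x_1=O_P(T^{-c})$, and we take $\hat x=\hat x_1$. □

We next define laws $\Lambda(x,v)$, for $x\in\mathbb R$ and $v\in I$, that will describe the initial block.

In cases (T) and (E), take $J$ independent copies of the generalized Pareto variable $e^{x-v}\int_0^Ee^{G(v)u}\,du$, where $E$ is standard exponential. Order them decreasingly, append zero, and multiply the $j$-th spacing by $j$. The law of the result is $\Lambda(x,v)$.

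In case (S), $\Lambda(x,v)$ is the law of $e^{x-v}(|\zeta_1|^2,\dots,|\zeta_J|^2)$. Here the $\zeta_j=\bar\zeta_{-j}$ are centred jointly Gaussian variables with

$$\mathbb E\zeta_j\bar\zeta_l=\int_{\mathbb R}\Big|\frac uJ\Big|^{-v}\frac{\sin^2(\pi u)}{\pi^2(u-j)(u-l)}\,du,\qquad1\le|j|,|l|\le J.\tag{13}$$

This is the Gram matrix of linearly independent functions, so it is non-singular.

In every case $e^x$ is a scale parameter of $\Lambda$, and $\Lambda$ is continuous in total variation by Scheffé's lemma.

### 6.3. Reduction to the Gaussian model

The limit (13) goes back to Hurvich and Beltrão [16], and bounds like (14) below to Robinson [21]. For short memory, Choudhuri et al. [4] prove a related contiguity result.

**Lemma 6.4.** *In case (S), up to $o(1)$ in total variation, the initial block has law $\Lambda(B(y_1),\psi_1)$ and $Z_j=f(\lambda_j)E_j$ for $J<j\le k$. The $E_j$ are independent standard exponentials, independent of the initial block.*

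*Proof.* Put $f_j=f(\lambda_j)$ and $\bar v=\max_{v\in I}|v|<1$. By (8),

$$|\eta(y')-\eta(y)|\le\min\{(M+1)|y'-y|,\ \bar v|y'-y|+2\}.$$

Let $\mathcal K$ be the Fejér kernel of order $2n$, with integral one. For $\lambda=\pi u/n$ we have $\mathcal K(\lambda-\lambda_j)\,d\lambda\lesssim du/\{1+(u-j)^2\}$. Therefore

$$\epsilon_j:=2\int_{-\pi}^\pi\mathcal K(\lambda-\lambda_j)\big(|f/f_j-1|+|f_j/f-1|\big)\,d\lambda\lesssim\frac{\log(2j)}j.\tag{14}$$

Indeed, on $j/2\le u\le2j$ the bracket is $O(|u-j|/j)$. On the rest of $|\lambda|\le\lambda_*$ it is $O(|u/j|^{\bar v}+|u/j|^{-\bar v})$, which contributes $O(1/j)$. The range $|\lambda|>\lambda_*$ contributes $O(n^{-1}(n/j)^{\bar v})=O(1/j)$.

Let $U_j\in\mathbb R^2$ consist of the coefficients of $X$ on the orthonormal cosine and sine vectors at $\lambda_j$, divided by $\sqrt{2\pi f_j}$. Then $Z_j=f_j|U_j|^2/2$.

Take a unit vector $a$ in the plane of these two vectors and write $\hat a(\lambda)=\sum a_re^{ir\lambda}$. The function $|\hat a|^2/2\pi$ is a probability density bounded by $\mathcal K(\lambda-\lambda_j)+\mathcal K(\lambda+\lambda_j)$. Hence $\operatorname{Cov}(U_j)\le(1+\epsilon_j)\mathrm{Id}$. For every $b$ orthogonal to $a$, the Cauchy–Schwarz inequality gives

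$$(2\pi)^2=\Big|\int\hat a\,\overline{(\hat a-\hat b)}\Big|^2\le\operatorname{Var}((a-b)\cdot X)\int\frac{|\hat a|^2}f\le\operatorname{Var}((a-b)\cdot X)\,\frac{2\pi(1+\epsilon_j)}{f_j}.$$

So the conditional law $N(\mu_j,C_j)$ of $U_j$ given $U_1,\dots,U_{j-1}$ has $C_j\ge(1+\epsilon_j)^{-1}\mathrm{Id}$. Since $\operatorname{Cov}(\mu_j)=\operatorname{Cov}(U_j)-C_j$, we obtain $C_j=\mathrm{Id}+O(\epsilon_j)$ and $\mathbb E|\mu_j|^4\lesssim\epsilon_j^2$.

The norm has the same law under $N(\mu,\mathrm{Id})$ as under the equal mixture of $N(\pm\mu,\mathrm{Id})$. The $\chi^2$ divergence of this mixture from $N(0,\mathrm{Id})$ is $\cosh(|\mu|^2)-1$. Thus the conditional law of $Z_j/f_j$ has expected squared Hellinger distance $O(\epsilon_j^2)$ from the standard exponential. By convexity, this remains true when we condition only on $Z_1,\dots,Z_{j-1}$. Since $\sum_{j>J}\epsilon_j^2=o(1)$, Lemma 6.1 gives the assertion for $j>J$, including the independence.

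Finally, fix $J$. By (10), $f(\pi u/n)/f_J-|u/J|^{-\psi_1}\to0$ for each $u\ne0$. Normalize the discrete Fourier transforms at $\pm\lambda_1,\dots,\pm\lambda_J$ by $\sqrt{4\pi nf_J}$. By the substitution $\lambda=\pi u/n$ and dominated convergence, with the bounds used for (14), their covariances approach (13) with $v=\psi_1$. Since $f_J=e^{B(y_1)-\psi_1}$, the proof is complete. □

**Lemma 6.5.** *In each of the three cases, the experiment is at Le Cam distance $o(1)$ from $\mathcal G_n$. The map to $\mathcal G_n$ uses only $Z_{J+1},\dots,Z_k$.*

*Proof.* **Step 1: representation.** In cases (T) and (E), extend $\psi$ as a constant to the left of $y_0$ and modify $Q$ accordingly. This changes the data only on an event of vanishing probability.

Let $T_1>\dots>T_n$ be standard exponential order statistics. By Rényi's representation, the variables $E_j=j(T_j-T_{j+1})$, $j\le k$, are independent standard exponentials, independent of $T_{k+1}$. Moreover,

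$$Z_j=\int_0^{E_j}e^{\eta(T_{j+1}+u/j)}\,du.$$

Put $\tau_b=T_{t_b+1}$, so that $\|\tau_b-y_b\|_4\lesssim t_b^{-1/2}$. In case (S), use the law given by Lemma 6.4 and put $\tau_b=y_b$.

Call the resulting law $P$. We reveal $\tau_{m+1}$ first, then the blocks in the order $m,\dots,1$, and last the initial block. Let $\mathcal F_b$ be the information available just before block $b$. It determines $\theta_b=\eta(\tau_{b+1})$.

Given $T_{j+1}$, the Kullback–Leibler divergence of the law of $Z_j$ from the exponential law with mean $e^{\theta_b}$ is

$$\int_0^\infty e^{-u}\big(e^{\chi(u)}-1-\chi(u)\big)\,du,\qquad\chi(u)=\eta(T_{j+1}+u/j)-\theta_b.$$

In block $b$ we have $|\chi(u)|\lesssim h_b\bar E_b+u/j$, where a bar denotes a block mean. In case (S) the same formula holds with a constant $\chi=O(h_b)$. By the chain rule, given $\mathcal F_b$, block $b$ is within $O(\ell_bh_b^2)$ in $H^2$ of i.i.d. exponentials with mean $e^{\theta_b}$.

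**Step 2: transformation of the data.** For $b<m$ let $w_b=\min(\lceil t_b^{2/3}\rceil,k-t_{b+1})$, and let $w_m=\ell_m$. For $b<m$, let $\tilde\theta_b$ be the logarithm of the mean of the $Z_j$ with $t_{b+1}<j\le t_{b+1}+w_b$. Put $\delta_b=\theta_b-\tilde\theta_b$.

If $\bar E'$ is the mean of the $E_j$ in this window, then $\delta_b=-\log\bar E'+O((1+\bar E')w_b/t_b)$. Since $w_b/t_b\lesssim w_b^{-1/2}$, gamma moment bounds give the first of the relations

$$\|\delta_be^{|\delta_b|}\|_8\lesssim w_b^{-1/2},\qquad\ell_b\lesssim w_b,\qquad\sum_b\frac1{w_b}\lesssim J^{-1/15}+k^{-2/5}\log k.\tag{15}$$

The other two follow from the block lengths. Define $V_m=\log\bar Z_m$ and

$$V_b=\tilde\theta_b+3\{(\bar Z_be^{-\tilde\theta_b})^{1/3}-1\}+\frac1{3\ell_b},\qquad b<m.\tag{16}$$

Let $\Pi_b$ be the vector of the $Z_j$ in block $b$ divided by their sum. The map from $Z$ to the triple (initial block, $V$, $\Pi$) is injective, as one sees by inverting it from $b=m$ downwards. Multiplying $Z$ by $e^s$ adds $s$ to every $V_b$ and leaves $\Pi$ unchanged.

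We compare $P$ with a law $P^*$ under which:

- $\tau_{m+1}$ has the same law as under $P$;
- $V$ follows (12) with $x_{m+1}=B(\tau_{m+1})$;
- the $\Pi_b$ are uniform on their simplices, independently of each other and of $(\tau_{m+1},V)$;
- the initial block has conditional law $\Lambda(x_1,\psi_1)$.

Under $P$, define $x_b$ and $\varepsilon_b$ from $V$ by solving (12) downwards from $x_{m+1}=B(\tau_{m+1})$. Put

$$e_b=x_b-B(\tau_b),\qquad r_b=\psi(\tau_{b+1})-\psi_b.$$

The $P^*$-conditional mean of $V_b$ is $x_{b+1}-\psi_b=\theta_b+e_{b+1}+r_b$. For i.i.d. exponentials, the proportions are uniform and independent of the sum. Step 1 and Lemma 6.2 therefore bound the conditional Hellinger distance for block $b<m$ by

$$H_b^2\lesssim\ell_bh_b^2+\ell_b^{-2}+\delta_b^2+\ell_b\delta_b^4+\ell_b(e_{b+1}^2+r_b^2).\tag{17}$$

For $b=m$ the three middle terms are replaced by $o(1)$, because $\sqrt{\ell_m}\log\bar E_m\to N(0,1)$ in total variation. By (11) and (15), the first four terms of (17) have expected sum $o(1)$. It remains to bound $r_b$ and $e_b$.

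**Step 3: the terms $r_b$.** Let $N_b=|\tau_{b+1}-y_b|$, so that $\|N_b\|_4\lesssim t_b^{-1/2}$. By the Cauchy–Schwarz inequality,

$$r_b^2\lesssim\mathbf 1\{N_b>1\}+N_b\int\psi'(u)^2\,\mathbf 1\{|u-y_b|\le\min(N_b,1)\}\,du.$$

Also $\mathbb EN_b\mathbf 1\{N_b\ge s\}\lesssim t_b^{-1/2}(1+s\sqrt{t_b})^{-3}$. For every $u$,

$$\sum_{b:\,|y_b-u|\le1}h_b\sqrt{t_b}\,\big(1+\sqrt{t_b}\,|u-y_b|\big)^{-3}\lesssim1,$$

because these $t_b$ are comparable and the mesh $h_b$ is $O(t_b^{-1/2})$. Hence

$$\sum_b\ell_b\mathbb Er_b^2\lesssim J^{-1}+\omega(\log(n/k)-1)=o(1).\tag{18}$$

**Step 4: the terms $e_b$.** These vanish in cases (T) and (S). In case (E), $\tau_b-\tau_{b+1}=h_b\bar E_b(1+O(h_b))$, so

$$B(\tau_b)-B(\tau_{b+1})=h_b\kappa_b\bar E_b+h_bO_2(\|r_b\|_2+h_b).$$

Also $x_b-x_{b+1}=h_b\kappa_b(1+\varepsilon_b)+O(h_b^2)$ and $\varepsilon_b=V_b-\theta_b-e_{b+1}-r_b$. Subtraction gives

$$e_b=(1-h_b\kappa_b)e_{b+1}+h_b\kappa_b(1+V_b-\theta_b-\bar E_b)+h_bO_2(\|r_b\|_2+h_b).$$

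Put $R=\bar E_b^{1/3}$. Since $\bar Z_be^{-\theta_b}=\bar E_b\exp\{O(h_b\bar E_b)\}$, (15) and (16) give, for $b<m$,

$$1+V_b-\theta_b-\bar E_b=\Big\{3(R-1)+\frac1{3\ell_b}-(R^3-1)\Big\}+3(e^{\delta_b/3}-1)(R-1)+O_2(w_b^{-1}+h_b).$$

The first two terms on the right are $O_2(1/\ell_b)$. As $R$ is independent of $\mathcal F_b$, Lemma 6.2 shows that their conditional mean is $O_2(\ell_b^{-3/2})=O_2(h_b)$. For $b=m$ the left side is $O_2(1/w_m)$. Thus

$$e_b=(1-h_b\kappa_b)e_{b+1}+h_b(\mu_b+\varrho_b),$$

where $\mathbb E(\mu_b\mid\mathcal F_b)=0$, $\|\mu_b\|_2\lesssim1/\ell_b$ and $\|\varrho_b\|_2\lesssim\|r_b\|_2+h_b+1/w_b$.

Square this relation and take expectations. The product of $e_{b+1}$ and $\mu_b$ has mean zero, and Young's inequality bounds the product of $e_{b+1}$ and $\varrho_b$. Since $(1-h_b\kappa_b)^2\le e^{(1-2c)h_b}$ and $t_b=e^{-h_b}t_{b+1}$,

$$t_b\mathbb Ee_b^2\le(1-ch_b)\,t_{b+1}\mathbb Ee_{b+1}^2+O\big(\ell_b\|\varrho_b\|_2^2+h_b/\ell_b\big).$$

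Sum over $b$, using $e_{m+1}=0$, (11), (15) and (18). This gives

$$J\,\mathbb Ee_1^2+\sum_b\ell_b\mathbb Ee_{b+1}^2=o(1).\tag{19}$$

**Step 5: the initial block.** In case (S) its conditional laws under $P$ and $P^*$ coincide.

In the other cases, given the later blocks, it is formed from $J$ independent copies of $\int_0^Ee^{\eta(\tau_1+u)}\,du$. For fixed $J$, (10) gives

$$\eta(\tau_1+u)=B(\tau_1)-\psi_1+G(\psi_1)u+o_P(1),$$

locally uniformly in $u$. By Scheffé's lemma and the compactness of $I$, its conditional law is within $o_P(1)$ of $\Lambda(B(\tau_1),\psi_1)$.

A generalized Pareto law with shape $\gamma>-1/2$ has Fisher information $1/(1+2\gamma)$ for its log-scale. Replacing $B(\tau_1)$ by $x_1$ therefore costs $O(Je_1^2)$ in $H^2$. By (17)–(19) and Lemma 6.1, $\|P-P^*\|=o(1)$.

Under $P^*$, discarding $\Pi$ and the initial block leaves $\mathcal G_n$. Conversely, from $V$ one can draw $\Pi$ exactly and draw the initial block from $\Lambda(\hat x,\hat\psi)$. The error is $o(1)$ by Lemma 6.3. In cases (E) and (S) all these maps commute with rescaling of $Z$, so they are well defined for data observed up to scale. □

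### 6.4. Removal of the feedback

**Lemma 6.6.** *In each of the three cases, $\Delta(\mathcal G_n,\mathcal W_n)=o(1)$.*

*Proof.* Let $\mathcal Y_n$ consist of the observations $Y_b=\psi_b-\zeta_b$, with independent $\zeta_b\sim N(0,1/\ell_b)$.

Replace the drift in (4) by $\psi_b$ on $(t_b,t_{b+1}]$ and by $\psi_1$ on $(0,J]$. The squared $L^2$ change is $O(\sum\ell_bh_b^2+J\omega(y_1))=o(1)$. After this change, the block increments and the path on $(0,J]$ are sufficient. That path can be simulated from a consistent estimator of $\psi_1$, obtained as in case (T) of Lemma 6.3. Hence $\Delta(\mathcal Y_n,\mathcal W_n)=o(1)$.

In case (T), take $Y=-V$. In the remaining cases we use the identity

$$G'=1+\kappa.\tag{20}$$

**Step 1: a random initial state.** Let $\mathcal G_n'$ be (12) with $V$ fully observed and with $x_1\sim N(0,p_1)$ independent of the $\varepsilon_b$, where $p_1=(1+2\kappa_1)/J$. Clearly $\mathcal G_n$ is a function of $\mathcal G_n'$.

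Conversely, from $\mathcal G_n$ form $V-\hat x+\{(1+2\kappa(\hat\psi))/J\}^{1/2}N$, where $N$ is a single independent standard normal variable. This equals $V-x_1$ plus a scalar whose conditional law is within $o_P(1)$ of $N(0,p_1)$. So $\Delta(\mathcal G_n,\mathcal G_n')=o(1)$.

**Step 2: the filter for known $\psi$.** With $\beta_b=1-h_b\kappa_b$, (12) reads

$$V_b=x_b-a_b-\psi_b+\beta_b\varepsilon_b,\qquad x_{b+1}=V_b+\psi_b-\varepsilon_b.$$

In $\mathcal G_n'$, let $N(\bar x_b,p_b)$ be the law of $x_b$ given $V_1,\dots,V_{b-1}$. The conditional law of $V_b$ is then $N(\bar x_b-a_b-\psi_b,s_b^2)$, where $s_b^2=p_b+\beta_b^2/\ell_b$. Gaussian conditioning gives

$$\bar x_{b+1}=\bar x_b-a_b+K_b(V_b-\bar x_b+a_b+\psi_b),\tag{21}$$

$$K_b=\frac{p_b-h_b\kappa_b\beta_b/\ell_b}{s_b^2},\qquad\frac1{p_{b+1}}=\ell_b+\frac{\beta_b^2}{p_b}.$$

Put $v_b=(t_bp_b)^{-1}-(1+2\kappa_b)^{-1}$, so that $v_1=0$. Since $\ell_b/t_{b+1}=1-e^{-h_b}$,

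$$v_{b+1}=e^{-h_b}\beta_b^2v_b+O(h_b^2+|\psi_{b+1}-\psi_b|).$$

Here $e^{-h_b}\beta_b^2\le e^{-2ch_b}$. The Young and Cauchy–Schwarz inequalities yield

$$v_{b+1}^2\le(1-ch_b)v_b^2+O\Big(h_b^3+\int_{y_{b+1}}^{y_b}\psi'^2\Big).$$

Hence $\max_bv_b^2+\sum h_bv_b^2=o(1)$. It follows that $\ell_bp_b=h_b\{1+2\kappa_b+O(|v_b|+h_b)\}$ and $\ell_bs_b^2=1+O(h_b)$. By (20),

$$K_b=h_b\{G'(\psi_b)+O(|v_b|+h_b)\}.\tag{22}$$

**Step 3: a filter free of $\psi$.** Start from $\mathcal Y_n$. Let $\tilde\psi_1$ be a fixed point of $I$. For $b\ge2$, let $\tilde\psi_b$ be the projection onto $I$ of the mean of the preceding $\nu_b=\min(b-1,\lceil t_b^{1/5}\rceil)$ values of $Y$.

Put $z_b=\tilde\psi_b-\psi_b$. The bias of the mean is $O(t_b^{-2/5})$, so $\|z_b\|_4^2\lesssim1/(\nu_b\ell_b)$ for $b\ge2$. Consequently,

$$\sum_{b\ge2}\big(h_b\mathbb Ez_b^2+\ell_b\mathbb Ez_b^4\big)=o(1).\tag{23}$$

Define $u_1=0$ and

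$$V_b=u_b-Y_b,\qquad u_{b+1}=u_b-h_b\{G(\tilde\psi_b)+G'(\tilde\psi_b)(Y_b-\tilde\psi_b)\}.\tag{24}$$

The map $Y\mapsto V$ is a triangular bijection of $\mathbb R^m$ that does not involve the parameter. For $G(v)=v$ it is a discrete relative of the Brownian transformation studied by Jeulin and Yor [17]. It remains to show that the law of this $V$ is within $o(1)$ of its law in $\mathcal G_n'$.

Its conditional laws are $N(u_b-\psi_b,1/\ell_b)$. Apply (21) to it and now write $e_b=u_b-\bar x_b$. The squared conditional Hellinger distances from $\mathcal G_n'$ are $O(\ell_be_b^2+\ell_bh_b^2)$.

The innovation in (21) equals $e_b+\zeta_b+a_b$. Taylor's formula in (24) therefore gives

$$e_{b+1}=(1-K_b)e_b+\{h_bG'(\tilde\psi_b)-K_b\}\zeta_b+O(h_bz_b^2+h_b^2).$$

The coefficient of $\zeta_b$ is determined by the past, and by (22) it is $O(h_b(|z_b|+|v_b|+h_b))$. Also $K_b/h_b\ge1/2+c-o(1)$. Squaring as in the derivation of (19), we find

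$$t_{b+1}\mathbb Ee_{b+1}^2\le(1-ch_b)\,t_b\mathbb Ee_b^2+O\big(h_b\mathbb Ez_b^2+h_bv_b^2+\ell_b\mathbb Ez_b^4+\ell_bh_b^2\big).$$

We have $e_1=0$ and $t_2\mathbb Ee_2^2\lesssim Jh_1^2=o(1)$. Summing over $b\ge2$ and using (11) and (23) gives $\sum\ell_b\mathbb Ee_b^2=o(1)$. Lemma 6.1 completes the proof. □

### 6.5. Proofs of the equivalence theorems

*Proof of Theorems 2.1 and 3.1.* By Lemmas 6.5 and 6.6, the distance from $\mathcal W_n$ is $o(1)$ in cases (T), (E) and (S). That distance does not depend on $J$, so it tends to zero. By the triangle inequality, it remains only to prove $\Delta(\mathcal E_n,\mathcal W_n)\to0$ when $I\subset(-\infty,-\log2)$.

In that case $g\le-1/2-c$ on $I$ for some $c\in(0,1/2)$. Extend $\psi$ and $Q$ as in Lemma 6.5 and put $D=4e^{\eta+\psi}$. By (6) and (7), $(\log D)'=g(\psi)$ and $D'=-Q'$. So $F$ has a finite endpoint $x^*$, and $D=x^*-Q$.

The variable $(x^*-X)^{-4}$ satisfies (5) with the same $\psi$. Its $k+1$ largest values up to scale determine the data of $\mathcal E_n$. By part (a), $\mathcal E_n$ can therefore be reproduced from $\mathcal W_n$ with vanishing error.

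For the converse we show that the sample maximum can replace $x^*$. Let $S$ and $s$ be the distribution function and density of $x^*-X$. Then $S(D(y))=e^{-y}$ and $s(D(y))=e^{-y-\eta(y)}$. Hence $\log S(x)$ and $\log s(x)$ are Lipschitz in $\log x$ on the support.

Condition on $\delta=x^*-X_{n:n}$. The differences $X_{n:n}-X_{n-j:n}$ are then the increasing order statistics of $n-1$ independent variables with density $s_\delta(x)=s(x+\delta)/(1-S(\delta))$, $x>0$. The first $k$ of them are observed, up to scale, in $\mathcal E_n$.

Since $nS(\delta)$ is tight, we may assume $nS(\delta)\le C_0$ and let constants depend on $C_0$. Put $z(t)=D(\log(n/t))$. Then $\delta/z(t)\lesssim t^{-1/2-c}$ for $t\ge C_0$. Censor both $s_\delta$ and $s$ to $[z(J/2),z(2k)]$. The censored laws compare as follows.

- At an interior point $z(t)$, the density ratio is $1+O(t^{-1/2-c}+1/n)$.
- The lower atoms both have mass $(J/2n)\{1+O(J^{-1/2-c})\}$.
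- The upper atoms have masses close to one, which differ by $O(\sqrt k/n)$.

Thus $nH^2\lesssim J^{-2c}+k/n=o(1)$. With probability $1-o(1)$, the order statistics of ranks $J+1,\dots,k$ are not censored.

Up to $o(1)$ in total variation, $\mathcal E_n$ therefore supplies the variables $Z_{J+1},\dots,Z_{k-1}$ of case (T), with $(n-1,k-1)$ in place of $(n,k)$. By Lemmas 6.5 and 6.6, these reproduce the corresponding white noise experiment.

Changing $n-1$ to $n$ alters the drift by $O(1/n)$, which is negligible. The missing unit of time can be simulated with drift equal to the mean slope of $Y$ on $[k/2,k-1]$. By (10), this slope is a consistent estimator of $\psi(\log(n/k))$. □

### 6.6. Remaining proofs

*Proof of Theorem 2.3.* For $p>1/2$, apply Theorem 2.1(a). The classes grow as $p$ decreases, so it suffices to disprove equivalence for $p=1/2$ and $k=\lfloor\sqrt n\rfloor$. As in Brown and Zhang [3], we accumulate small differences over many binary problems.

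Put $s=\frac12(\log n)^{-1/2}$ and $r=\lfloor(\log n)/20\rfloor$. For $i\le r$, put $u_i=\frac23\log n+2i$ and $N_i=ne^{-u_i}$. Then $n^{1/6}\le N_i\le n^{1/3}$.

Let $\psi_0$ be continuous, with slope $-s$ on each $[u_i,u_i+1]$ and slope $s$ on each $[u_i+1,u_i+2]$. Elsewhere let it equal a fixed interior point of $I$. Let $R_0'=e^{-\psi_0}$, and fix a smooth $\varphi\not\equiv0$ with compact support in $(0,1)$. For $\vartheta\in\{0,1\}^r$ define

$$\log Q_\vartheta(y)=R_0(y)+e^{-\psi_0(y)}\sum_i\vartheta_iN_i^{-1/2}\varphi(y-u_i).$$

On $[u_i,u_i+1]$ the corresponding function in (5) is

$$\psi_\vartheta(y)=\psi_0(y)-\log\{1+\vartheta_iN_i^{-1/2}(\varphi'+s\varphi)(y-u_i)\}.$$

It belongs to the class for large $n$. Give $\vartheta$ the uniform prior. Put $\sigma^2=\int e^{-v}\varphi'(v)^2\,dv$ and $q=\Phi(-\sigma/2)$, and note that $2\int e^{-v}\varphi\varphi'=\int e^{-v}\varphi^2$.

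In $\mathcal W_n$, the squared distance between the two drifts for $\vartheta_i$ is

$$\int e^{-v}(\varphi'+s\varphi)^2+O(n^{-1/12})=\sigma^2+(s+s^2)\int e^{-v}\varphi^2+O(n^{-1/12}).$$

So the $\vartheta_i$ can be guessed with independent errors, each of probability at most $q-c_1s$, for some $c_1>0$.

For $\mathcal T_n$, allow the statistician the whole sample, and transform it to $R_0^{-1}(\log X_j)$. The counts in the intervals $[u_i,u_i+1]$ have a law free of $\vartheta$. On the $i$-th interval the density is

$$e^{-y}\{1+\vartheta_iN_i^{-1/2}(\varphi-\varphi')(y-u_i)+O(1/N_i)\},$$

and $\int e^{-v}(\varphi-\varphi')^2=\sigma^2$.

With probability tending to one, all counts are within a factor $1\pm n^{-1/24}$ of their means. Given such counts, the $r$ problems are independent. Each log-likelihood ratio is a sum of i.i.d. terms of size $O(N_i^{-1/2})$. It has mean $\pm\sigma^2/2+O(n^{-1/24})$ and variance $\sigma^2+O(n^{-1/24})$. By the Berry–Esseen theorem, each Bayes error is $q+O(n^{-1/24})$.

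Let the loss be the indicator that more than $r(q-c_1s/2)$ coordinates are guessed wrongly. The posterior is a product measure, so coordinatewise Bayes guessing is optimal. Since $s\sqrt r$ tends to a positive constant, the central limit theorem gives a Bayes risk of at least $1/2+c_2$ for the sample and at most $1/2-c_2$ for $\mathcal W_n$, for some $c_2>0$ and all large $n$. Hence $\liminf\Delta(\mathcal T_n,\mathcal W_n)>0$. □

*Proof of Proposition 4.1.* Define $\psi$ by

$$e^{-\psi(y)}=\int_0^\infty e^{-u}\frac{Q'(y)}{Q'(y+u)}\,du\quad(\gamma>-\tfrac12),\qquad4e^{\psi(y)}=\int_0^\infty\frac{Q'(y+u)}{Q'(y)}\,du\quad(\gamma<-\tfrac12).$$

Since $Q'(y+u)/Q'(y)=\exp\int_y^{y+u}\xi$, the function $g(\psi)$ stays in the given compact interval and tends to $\gamma$. Differentiation gives $\psi'=g(\psi)-\xi$. This is (7), and it shows that $\psi'$ is bounded.

Let $\Gamma\ge0$ be the primitive of $g-\gamma$ that vanishes at $g^{-1}(\gamma)$. Then

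$$\int_y^{y'}\psi'^2=\Gamma(\psi(y'))-\Gamma(\psi(y))-\int_y^{y'}\xi_1\psi'-\int_y^{y'}\xi_2\psi'.$$

The last integral is bounded, by integration by parts. Use $|\xi_1\psi'|\le(\xi_1^2+\psi'^2)/2$ and let $y'\to\infty$ to obtain both claims. □

*Proof of Corollary 4.2.* In $\mathcal W_n$ put $w(t)=\{\delta_n-2A(\log(n/t))\}_+$. The statistic $\int w\,dY$ is normal with variance $\rho_n^2$. Its mean is at most $\int w(v_0+A)$ under the null hypothesis. Under the alternative it is at least

$$\int w(v_0+\delta_n-A)=\int w(v_0+A)+\rho_n^2.$$

This gives a test of level $p_0$ with the stated power.

For large $n$, the functions $v_0+\min(A,\delta_n/2)$ and $v_0+\delta_n-\min(A,\delta_n/2)$ belong to the null and the alternative respectively. Their drifts differ by $w$, so the Neyman–Pearson lemma shows that no test does better.

Theorems 2.1 and 3.1 transfer tests in both directions, changing level and power by $o(1)$. Multiplying a test function by a factor $1-o(1)$ restores its level. □
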